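\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Problem}{Problem}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{A Short Proof that $k$-anonymity is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is $k$-anonymous when each of its rows occurs at least $k$ times, and
the $k$-anonymity problem asks to reach this condition by suppressing as few
entries as possible. Bonizzoni, Della Vedova and Dondi proved that the problem
is APX-hard (i) for binary tables and $k=3$, and (ii) for tables with $8$
columns and $k=4$. We give short proofs of both results, by direct
L-reductions from vertex cover on cubic graphs. For (i), the table consists
only of the characteristic vectors of the vertices, taken three times, and of
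the edges, taken twice. For (ii), two columns suffice.
\end{abstract}

\section{Introduction}

A record in a published table can often be traced to its owner through a
combination of harmless-looking attributes. The $k$-anonymity model
\cite{Samarati,Sweeney} limits this risk by hiding entries until the records
fall into groups of at least $k$ identical ones. Hidden entries are lost to
the users of the table, so their number should be minimized.

This problem is NP-hard for $k=3$ \cite{MW}, even over a ternary alphabet
\cite{Aggarwal}. Bonizzoni, Della Vedova and Dondi \cite{BDD} showed that it
is APX-hard (i) over a binary alphabet with $k=3$, and (ii) on $8$ columns
with $k=4$. Their proof of (i) uses a gadget of $21$ rows for each vertex of a
cubic graph, a list of twelve distance estimates, and an algorithm, analyzed
in nine cases, that puts a solution into canonical form. Blocki and Williams
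\cite{BW} gave another proof for binary tables, which yields NP-hardness only.
Hardness of approximation with few columns was later shown for $k=3$ and $27$
columns \cite{BW}, for $k=7$ and $3$ columns \cite{CPS}, and for $k=3$ and $3$
columns \cite{BBDDP}.

Here we prove (i) and (ii) from the same starting point as \cite{BDD}, the
APX-hardness of vertex cover on cubic graphs \cite{AK}. No other hardness
result is used. The reduction for (i) just repeats the vertices and the edges
of the graph. Neither reduction needs canonical solutions, because a vertex
cover can be read directly from an arbitrary clustering. The reduction for
(ii) uses only two columns. To our knowledge this strengthening is new, and
the problem with one column is solvable in polynomial time \cite{LY}.

Several ingredients have appeared before. Edges are encoded by their
characteristic vectors in \cite{Aggarwal}, and also in the reduction from
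vertex cover to $k$-means of \cite{ACKS}. The construction closest to our
binary table is that of Bandyapadhyay et al.\ \cite{BFGPS}, who reduce
$3$-dimensional matching to a problem with equal-size clusters, using three
binary vectors for each triple and two for each element. We take from
Chakaravarthy, Pandit and Sabharwal \cite{CPS} the method of giving each row a
base cost and paying for a cover with the cost above that base. As in the
$8$-column reduction of \cite{BDD}, our second reduction lets a vertex outside
the cover take one row from each incident edge, and gathers the unused rows in
a filler cluster.

Section~\ref{sec:pre} fixes the notation and states what each reduction has to
achieve. Section~\ref{sec:bin} proves (i), and Section~\ref{sec:col} proves
(ii).

\section{Preliminary Definitions}
\label{sec:pre}

A \emph{table} is a finite collection of rows of the same length over an
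alphabet $\Sigma$. A row may occur in several copies, as it does in the binary
reduction of \cite{BDD}. Given a set $K$ of rows of the table, a column is
\emph{suppressed} in $K$ if two rows of $K$ differ in it. The \emph{width} of
$K$ is the number of its suppressed columns. A \emph{clustering} $P$ is a
partition of the rows into sets called \emph{clusters}. The \emph{cost} of a
row is the width of its cluster, and $c(P)$ is the sum of the costs of all
rows.

\begin{Problem}$k$-AP.\\
\textbf{Input}: a table $R$.\\
\textbf{Output}: a clustering $P$ of $R$ whose clusters have at least $k$ rows
each.\\
\textbf{Goal}: make $c(P)$ as small as possible.
\end{Problem}

We call such a clustering a \emph{solution} and write $\opt(R)$ for the least
cost of a solution. Following \cite{BDD}, $3$-ABP denotes $3$-AP with
$\Sigma=\{0,1\}$, and $4$-AP($\ell$) denotes $4$-AP with $\ell$ columns and an
arbitrary alphabet.

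Throughout, $G=(V,E)$ is a simple cubic graph with $n$ vertices and $m=3n/2$
edges, and an edge is a two-element subset of $V$. A \emph{vertex cover} is a
subset of $V$ that meets every edge, and $\tau$ is the least size of a vertex
cover. The problem MVCC of finding a minimum vertex cover of a cubic graph is
APX-hard \cite{AK}. Since each vertex meets three edges,
\[
\tau\ge m/3=n/2 .
\]
Discarding finitely many graphs, we assume that $n\ge 8$, so that $\tau\ge4$.

\begin{Proposition}
\label{prop:L}
Let $\Pi$ be a restriction of $k$-AP, and let $a,b>0$ be constants. Suppose
that from $G$ one can build in polynomial time an instance $R$ of $\Pi$ such
that:
\begin{enumerate}
\item for every vertex cover $C$ there is a solution $P$ with
$c(P)\le bm+a|C|$;
\item from every solution $P$ one can compute in polynomial time a vertex
cover $C$ with $bm+a|C|\le c(P)$.
\end{enumerate}
Then $\Pi$ is APX-hard.
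\end{Proposition}
\begin{proof}
The two hypotheses give $\opt(R)=bm+a\tau$. Hence
\[
\opt(R)\le(3b+a)\tau
\qquad\text{and}\qquad
|C|-\tau\le\frac{c(P)-\opt(R)}{a},
\]
where $C$ is the cover computed from $P$. These are the two conditions that
define an L-reduction \cite{PY} from MVCC to $\Pi$.
\end{proof}

\section{APX-hardness of $3$-ABP}
\label{sec:bin}

The table has one column for each vertex of $G$, and we identify a binary row
with the set of vertices at which it equals $1$. The rows are:
\begin{itemize}
\item three copies of $\{v\}$ for each $v\in V$, called \emph{vertex rows};
\item two copies of $\{u,v\}$ for each $\{u,v\}\in E$, called \emph{edge rows}.
\end{itemize}
The three copies of a vertex can stay together at no cost, while the two
copies of an edge need a third row. Splitting up the copies of $\{v\}$
supplies that row to all three edges at $v$.

\begin{Lemma}
\label{lem:bin-up}
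For every vertex cover $C$ there is a solution $P$ with $c(P)\le 2m+3|C|$.
\end{Lemma}
\begin{proof}
For each edge, start a cluster with its two copies and assign this cluster to
an endpoint in $C$. A vertex $v$ is assigned at most three clusters. If it is
assigned any, distribute the three copies of $\{v\}$ among them, at least one
to each. Otherwise let the copies of $\{v\}$ form a cluster of width $0$. A
cluster made of copies of $\{u,v\}$ and $\{v\}$ has width $1$. So the $2m$
edge rows and at most $3|C|$ vertex rows have cost $1$, and all other rows
have cost $0$.
\end{proof}

\begin{Lemma}
\label{lem:bin-down}
From every solution $P$ one can compute in polynomial time a vertex cover $C$
with $2m+3|C|\le c(P)$.
\end{Lemma}
\begin{proof}
An edge has only two copies, so every edge row has cost at least $1$. Define
the \emph{excess} of an edge row as its cost minus $1$, and that of a vertex
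row as its cost. The excesses are nonnegative and sum to $c(P)-2m$. Build $C$
by three rules.
\begin{enumerate}
\item[(a)] If all three copies of $\{v\}$ have positive cost, select $v$.
\item[(b)] If both copies of an edge have cost at least $3$, select one of its
endpoints.
\item[(c)] If a cluster of width $2$ consists of edge rows that all contain a
vertex $v$, select $v$. (This vertex is unique, as the cluster contains two
different edges.)
\end{enumerate}
Each application of a rule selects one vertex and refers to a set of rows of
total excess at least $3$. These sets are pairwise disjoint: this is clear
within one rule, and the three rules refer respectively to vertex rows, edge
rows of cost at least $3$, and edge rows of cost $2$. Thus $3|C|\le c(P)-2m$.

To see that $C$ is a cover, let $e=\{u,v\}$ be an edge not covered by (a) or
(b). Some copy of $\{u\}$ has cost $0$, so the three copies of $\{u\}$ form a
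cluster by themselves, and the same holds for $\{v\}$. Some copy of $e$ lies
in a cluster $K$ of width at most $2$. Choose a row $f$ of $K$ that is not a
copy of $e$. It meets $e$, since otherwise the two rows would differ in at
least three columns. It is neither $\{u\}$ nor $\{v\}$, so by symmetry we may
write $f=\{v,w\}$ with $w\notin e$. Then $u$ and $w$ are the two suppressed
columns of $K$. Column $v$ is not suppressed, so every row of $K$ contains
$v$, and none of these rows is $\{v\}$. Hence rule (c) selects $v$.
\end{proof}

\begin{Theorem}
$3$-ABP is APX-hard.
\end{Theorem}
\begin{proof}
By Lemmas~\ref{lem:bin-up} and~\ref{lem:bin-down}, Proposition~\ref{prop:L}
applies with $a=3$ and $b=2$.
\end{proof}

\section{APX-hardness of $4$-AP($2$) and $4$-AP($8$)}
\label{sec:col}

The table now has two columns. Its symbols are the vertices of $G$, the edges
of $G$, and three new symbols $e_1,e_2,e_3$ for each edge $e$. The rows are:
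\begin{itemize}
\item $(v,v)$ for each vertex $v$;
\item $(u,e)$, $(v,e)$, $(e_1,e)$, $(e_2,e)$, $(e_3,e)$ for each edge
$e=\{u,v\}$.
\end{itemize}
Let $A_v$ be the set of the four rows whose first entry is the vertex $v$, and
let $B_e$ be the set of the five rows whose second entry is the edge $e$.

The $N=n+5m$ rows are distinct, so in any solution each has cost $1$ or $2$.
Call a row \emph{lost} if it has cost $2$. The cost of a solution is then $N$
plus the number of lost rows.

\begin{Lemma}
\label{lem:col-up}
For every vertex cover $C$ there is a solution $P$ with $c(P)\le N+|C|$.
\end{Lemma}
\begin{proof}
Take $A_v$ as a cluster for each $v\notin C$. Since $C$ is a cover, this uses
at most one row of each $B_e$, and we take the rest of $B_e$ as a cluster. All
these clusters have width $1$. The remaining rows are the $(v,v)$ with
$v\in C$. There are $|C|\ge4$ of them, and they form the last cluster.
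\end{proof}

\begin{Lemma}
\label{lem:col-down}
From every solution $P$ one can compute in polynomial time a vertex cover $C$
with $N+|C|\le c(P)$.
\end{Lemma}
\begin{proof}
Select $v$ whenever $(v,v)$ is lost, and one endpoint of $e$ whenever
$(e_1,e)$ is lost. The selected set $C$ has at most $c(P)-N$ vertices.

Let $e=\{u,v\}$ be an edge such that neither $(u,u)$ nor $(v,v)$ is lost. The
only rows that agree with $(v,v)$ in some column are the four rows of $A_v$,
so $A_v$ is a cluster. Likewise $A_u$ is a cluster. The only rows that agree
with $(e_1,e)$ in some column are those of $B_e$, and just three of them lie
outside $A_u\cup A_v$. Hence $(e_1,e)$ is lost, and $C$ covers $e$.
\end{proof}

\begin{Theorem}
For every fixed $\ell\ge2$, and in particular for $\ell=8$, $4$-AP($\ell$) is
APX-hard.
\end{Theorem}
\begin{proof}
Append $\ell-2$ constant columns to the table, which changes no cost. Since
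$N=17m/3$, Lemmas~\ref{lem:col-up} and~\ref{lem:col-down} show that
Proposition~\ref{prop:L} applies with $a=1$ and $b=17/3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aggarwal}
G.~Aggarwal, T.~Feder, K.~Kenthapadi, R.~Motwani, R.~Panigrahy, D.~Thomas, and
A.~Zhu. Anonymizing tables. In \emph{Proc.\ ICDT}, 2005.

\bibitem{AK}
P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs.
\emph{Theoretical Computer Science}, 237:123--134, 2000.

\bibitem{ACKS}
P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop. The hardness of
approximation of Euclidean $k$-means. arXiv:1502.03316, 2015.

\bibitem{BFGPS}
S.~Bandyapadhyay, F.~V. Fomin, P.~A. Golovach, N.~Purohit, and K.~Simonov.
Lossy kernelization of same-size clustering. arXiv:2107.07383, 2021.

\bibitem{BBDDP}
S.~Beretta, P.~Bonizzoni, G.~Della~Vedova, R.~Dondi, and Y.~Pirola.
Parameterized complexity of $k$-anonymity: hardness and tractability.
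arXiv:0910.3148, 2009.

\bibitem{BW}
J.~Blocki and R.~Williams. Resolving the complexity of some data privacy
problems. In \emph{Proc.\ ICALP}, 2010. arXiv:1004.3811.

\bibitem{BDD}
P.~Bonizzoni, G.~Della~Vedova, and R.~Dondi. The $k$-anonymity problem is
hard. arXiv:0707.0421, 2007.

\bibitem{CPS}
V.~T. Chakaravarthy, V.~Pandit, and Y.~Sabharwal. On the complexity of the
$k$-anonymization problem. arXiv:1004.4729, 2010.

\bibitem{LY}
H.~Liang and H.~Yuan. On the complexity of $t$-closeness anonymization and
related problems. arXiv:1301.1751, 2013.

\bibitem{MW}
A.~Meyerson and R.~Williams. On the complexity of optimal $k$-anonymity. In
\emph{Proc.\ PODS}, 2004.

\bibitem{PY}
C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and
complexity classes. \emph{Journal of Computer and System Sciences},
43:425--440, 1991.

\bibitem{Samarati}
P.~Samarati. Protecting respondents' identities in microdata release.
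\emph{IEEE Transactions on Knowledge and Data Engineering}, 13:1010--1027,
2001.

\bibitem{Sweeney}
L.~Sweeney. $k$-anonymity: a model for protecting privacy.
\emph{International Journal of Uncertainty, Fuzziness and Knowledge-Based
Systems}, 10:557--570, 2002.

\end{thebibliography}
\end{document}
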